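\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\tQ}{\widetilde{Q}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hU}{\widehat{U}}
\newcommand{\htQ}{\widehat{\widetilde{Q}}{}}
\newcommand{\hH}{\widehat{H}}
\newcommand{\hu}{\widehat{u}}
\newcommand{\hv}{\widehat{v}}
\newcommand{\hc}{\widehat{c}}
\newcommand{\hs}{\widehat{s}}
\newcommand{\hsigma}{\widehat{\sigma}}
\newcommand{\hgamma}{\widehat{\gamma}}
\newcommand{\homega}{\widehat{\omega}}
\newcommand{\vv}{\mathit{vv}}
\newcommand{\cc}{\mathit{cc}}
\newcommand{\sss}{\mathit{ss}}
\newcommand{\nn}{\mathit{nn}}
\newcommand{\hvv}{\widehat{\vv}}
\newcommand{\hcc}{\widehat{\cc}}
\newcommand{\hsss}{\widehat{\sss}}
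\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}

\title{A Short Proof of Backward Stability for the Symmetric\\
and Square-Root-Free Turnovers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The turnover is the basic operation of core-chasing algorithms for unitary
eigenvalue problems. Esquivel-Rosado, Aurentz, Barbarino, and Quintana recently
introduced a symmetric turnover and a square-root-free variant. They proved that
both are normwise backward stable for nearly-unitary input parameters in the
standard model of floating-point arithmetic. Their proof starts from an exact
identity and perturbs it twice, once for the loss of unitarity and once for
rounding. In this paper we prove the same theorem directly, for both algorithms
at once, by bounding two scalar residuals and checking two columns of a
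$3\times3$ matrix. The exact identity is not used; it follows as the case in
which all errors vanish.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The proof in this paper rests on an elementary fact. If a $3\times3$ unitary
matrix with determinant one nearly fixes two coordinate vectors, then it nearly
fixes the third. A turnover rewrites one product of three rotations as another,
so its accuracy can be certified by testing two vectors. There is no need to
know what exact arithmetic would have produced.

Turnovers are the inner loop of the QR algorithm for unitary upper Hessenberg
matrices. Gragg \cite{gragg1986} first formulated this algorithm as a set of
scalar recurrences, and in \cite{gragg1999} he proposed a replacement for a
formula that suffers from cancellation. Stewart \cite{stewart2006} analyzed this
cancellation together with the propagation of normalization errors, and proved
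that a suitably modified rational form of the recurrences is stable. Aurentz,
Mach, Vandebril, and Watkins \cite{aurentz2015} gave a core-chasing formulation.
There each turnover is a QR factorization of a $3\times3$ unitary matrix, and it
inherits the stability of that factorization; see also \cite{aurentz2018}.

Esquivel-Rosado, Aurentz, Barbarino, and Quintana \cite{esquivel2026} found
that, for a unimodular shift, the two outer factors of each turnover share their
parameters. Combining this symmetry with Gragg's formula, they obtained two
faster turnovers, one of which uses no square roots. Their main result
\cite[Theorem~5.3]{esquivel2026} is that both are normwise backward stable for
nearly-unitary inputs in the standard floating-point model. Its proof has three
stages. The first establishes the exact turnover identity, with a generic case,
a limiting case and a degenerate case. The second projects nearly-unitary inputs
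onto unitary ones and compares the two resulting runs of the algorithm. The
third moves a rounding error into an input phase, so that an exact run takes the
same branches as the floating-point run, and compares these two runs. The
square-root-free case is then obtained by adapting these arguments.

Here we replace the three stages by one calculation with the computed
quantities. No input is perturbed and no second run is introduced. The
algorithms and the statements proved are those of \cite{esquivel2026}. Using
unitarity and the determinant to fill in a partly known $3\times3$ matrix is
also not new, and is done in the proof of \cite[Theorem~2.1]{esquivel2026}. That
proof starts from the first row and column, and in effect divides by an
off-diagonal entry that can be arbitrarily small. Our contribution is to test the
first and third columns instead, which tolerates errors uniformly, and to show
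that Gragg's formula supplies just the residual bound that the third column
requires.

In Section~\ref{sec:turnover} we recall the two algorithms and the error model.
In Section~\ref{sec:residual} we bound the scalar residuals. In
Section~\ref{sec:stability} we prove the stability theorem and read off the
exact and nearly-unitary identities as special cases. The proofs use nothing
beyond the error model and elementary linear algebra.

\section{The Symmetric Turnover}
\label{sec:turnover}

This section contains only definitions. Apart from some shorthand, they are
taken from \cite{esquivel2026}. All norms are $2$-norms.

\subsection{Core transformations}
For complex numbers $p$ and $q$, let
\[
G_1(p,q)=
\begin{bmatrix} p&-\bar q&0\\ q&\bar p&0\\ 0&0&1\end{bmatrix},
\qquad
G_2(p,q)=
\begin{bmatrix} 1&0&0\\ 0&p&-\bar q\\ 0&q&\bar p\end{bmatrix}.
\]
The inputs of the symmetric turnover are complex numbers $u,\sigma,\gamma,\rho$
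and nonnegative numbers $v,c,s$. The outputs are complex numbers
$\hu,\hsigma,\hgamma$ and nonnegative numbers $\hv,\hc,\hs$. They represent the
core transformations
\begin{align*}
\tQ&=G_1(-\bar\rho\gamma c\sigma,\,-\rho s),&
U&=G_2(u,v),&
Q&=G_1(c\sigma,s),\\
\hQ&=G_2(\hc\,\hsigma,\hs),&
\hU&=G_1(\hu,\hv),&
\htQ&=G_2(-\bar\rho\,\hgamma\,\hc\,\hsigma,\,-\rho\hs).
\end{align*}
The purpose of the turnover is to make the following two products agree,
\[
H=\tQ UQ,\qquad \hH=\hQ\hU\htQ.
\]

\subsection{The two algorithms}
\label{sec:algorithms}
Both algorithms first form a complex number $t$. They then evaluate $1+t$ by
Gragg's formula \cite{gragg1999},
\begin{equation}\label{eq:gragg}
z=
\begin{cases}
1+t,&\re(t)\ge0,\\[1ex]
\dfrac{v^2+2i\im(t)}{1-\bar t},&\re(t)<0.
\end{cases}
\end{equation}
The algorithms, from \cite[Section~4.2]{esquivel2026}, are as follows.

\begin{center}
\small
\renewcommand{\arraystretch}{1.35}
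\begin{tabular}{l|l}
\hline
\textbf{Algorithm 1} (Symmetric) & \textbf{Algorithm 2} (Square-Root-Free)\\
\hline
Input: $u,v,c,s,\sigma,\gamma,\rho$
 & Input: $u,\vv,\cc,\sss,\omega,\rho$\\
$t=\bar\gamma\bar\sigma^2u$
 & $t=\bar\omega u$\\
$z$ from \eqref{eq:gragg}
 & $z$ from \eqref{eq:gragg}, with $\vv$ for $v^2$\\
$n=\sqrt{c^2|z|^2+v^2}$
 & $\nn=\cc\cdot|z|^2+\vv$\\
\textbf{if} $n>0$:
 & \textbf{if} $\nn>0$:\\
\quad $\hc=c|z|/n$, \ $\hs=v/n$
 & \quad $\hcc=\cc\cdot|z|^2/\nn$, \ $\hsss=\vv/\nn$\\
\quad $\hsigma=-\rho\sigma z/|z|$
 & \quad $\homega=-\rho\omega z^2/|z|^2$\\
\quad $\hu=\bar\rho(s^2u-\gamma\sigma^2c^2)$, \ $\hv=sn$
 & \quad $\hu=\bar\rho(\sss\cdot u-\cc\cdot\omega)$, \ $\hvv=\sss\cdot\nn$\\
\textbf{else}:
 & \textbf{else}:\\
\quad $\hc=\hv=0$, \ $\hs=\hsigma=1$, \ $\hu=\bar\rho u$
 & \quad $\hcc=\hvv=0$, \ $\hsss=\homega=1$, \ $\hu=\bar\rho u$\\
$\hgamma=-\bar\rho\gamma$ & \\
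\textbf{renormalize}, with $x=|\hu|^2+\hv^2$:
 & \textbf{renormalize}, with $x=|\hu|^2+\hvv$:\\
\quad $\hu\leftarrow\hu(3-x)/2$, \ $\hv\leftarrow\hv(3-x)/2$
 & \quad $\hu\leftarrow\hu(3-x)/2$, \ $\hvv\leftarrow\hvv(2-x)$\\
\quad $\hsigma\leftarrow\hsigma(3-|\hsigma|^2)/2$, \
      $\hgamma\leftarrow\hgamma(3-|\hgamma|^2)/2$
 & \quad $\homega\leftarrow\homega(3-|\homega|^2)/2$\\
\hline
\end{tabular}
\end{center}

Algorithm~2 represents the six matrices implicitly. The numbers
$v,c,s,\hv,\hc,\hs$ are the nonnegative square roots of
$\vv,\cc,\sss,\hvv,\hcc,\hsss$. The phase $\gamma$ may be chosen freely, and the
other phases are defined by
\begin{equation}\label{eq:implicit}
\sigma^2=\bar\gamma\omega,\qquad
\hgamma=-\bar\rho\gamma,\qquad
\hsigma^2=\overline{\hgamma}\,\homega.
\end{equation}
Either root may be used for $\sigma$. If $\nn>0$, then $\hsigma$ is the root
nearest to $-\rho\sigma z/|z|$, where $z$ is the computed value. If $\nn=0$, then
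$\hc=0$ and the sign of $\hsigma$ does not matter. These definitions are exact
and are not part of the computation.

\subsection{Nearly-unitary data and rounding errors}
\label{sec:model}
The \emph{unitary defects} of the inputs are the five numbers
\[
|u|^2+v^2-1,\qquad c^2+s^2-1,\qquad
|\sigma|^2-1,\qquad |\gamma|^2-1,\qquad |\rho|^2-1,
\]
and those of the outputs are defined in the same way. We assume that the input
defects are at most $\epsilon\ge0$ in modulus. For Algorithm~2 it is equivalent,
up to a constant factor, to bound $|\omega|^2-1$ in place of $|\sigma|^2-1$.

As in \cite{esquivel2026}, we use the standard model of floating-point
arithmetic \cite{higham2002} with unit roundoff $\mu$. Every real or complex
arithmetic operation, and every real square root, has relative error $O(\mu)$,
and real operands give real results. In particular, the model excludes underflow
and overflow. Exact arithmetic is the case $\mu=0$.

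Throughout, $\eta=\epsilon+\mu$ is smaller than a suitable absolute constant,
all constants in $O(\cdot)$ are absolute, and
\[
X\approx Y\quad\text{means}\quad \|X-Y\|=O(\eta).
\]
Such relations between bounded quantities can be added and multiplied. If
$|p|^2+|q|^2\approx1$, then $X=G_j(p,q)$ satisfies
\begin{equation}\label{eq:su}
X^*X\approx I\approx XX^*,\qquad \det X\approx1.
\end{equation}
Property \eqref{eq:su} passes to adjoints and to products of a bounded number of
factors. It holds for $\tQ$, $U$ and $Q$, and hence for $H$.

\section{Two Residuals for $z$}
\label{sec:residual}

From now on $t$, $z$ and the outputs denote \emph{computed} values, and
expressions involving them are evaluated exactly. In Algorithm~2 we have
$\gamma\sigma^2=|\gamma|^2\omega\approx\omega$. So in both algorithms
$t\approx\bar\gamma\bar\sigma^2u$, which gives
\begin{equation}\label{eq:t}
u\approx\gamma\sigma^2t,\qquad |t|^2+v^2\approx1.
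\end{equation}
This is all we need to know about $t$.

\begin{lemma}[Residuals of Gragg's Formula]\label{lem:z}
Under the assumptions of Section~\ref{sec:model}, both algorithms satisfy
\[
d:=1+t-z=O(\eta),\qquad r:=v^2+\bar tz-\bar z=O(\eta|z|).
\]
\end{lemma}

\begin{proof}
If $\re(t)\ge0$, then $z=(1+t)(1+O(\mu))$. Hence $d\approx0$ and
$r\approx v^2+|t|^2-1\approx0$, which suffices because $|z|\ge1/2$.

If $\re(t)<0$, then $1\le|1-\bar t|\le3$. The numerator in \eqref{eq:gragg} is
computed with relative error $O(\mu)$, since its real and imaginary parts are.
The denominator and the division also contribute relative errors $O(\mu)$. Thus
$z$ is bounded and
\begin{equation}\label{eq:solve}
(1-\bar t)z=v^2+2i\im(t)+O(\mu|z|).
\end{equation}
By \eqref{eq:t}, the right-hand side is
$\approx1-|t|^2+t-\bar t=(1-\bar t)(1+t)$, so $d\approx0$. The real part of
\eqref{eq:solve} and the bound on $d$ now give, respectively,
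\begin{align*}
\re(r)&=v^2-\re\bigl((1-\bar t)z\bigr)=O(\mu|z|),\\
\im(r)&=\im\bigl((1+\bar t)z\bigr)=\im(\bar dz)=O(\eta|z|).\qedhere
\end{align*}
\end{proof}

Since $r=|z-1|^2+v^2-1+\bar dz$, Lemma~\ref{lem:z} says that the unitary defect
of the pair $(z-1,v)$ is small \emph{relative to $|z|$}. This is what will allow
us to divide by $n$.

\section{Numerical Stability}
\label{sec:stability}

We now prove a single statement that covers both algorithms and both sources of
error.

\subsection{Forward and backward stability}

\begin{theorem}[Stability of Algorithms 1 and 2]\label{thm:main}
Let Algorithm~1 or~2 be applied, with or without renormalization, to inputs whose
unitary defects are at most $\epsilon$ in modulus, in the arithmetic of
Section~\ref{sec:model}. If $\eta=\epsilon+\mu$ is sufficiently small, then no
division by zero occurs, the output defects are $O(\eta)$, and
\[
\bigl\|\tQ UQ-\hQ\hU\htQ\bigr\|=O(\eta).
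\]
Moreover, there is a $3\times3$ matrix $U'$ such that
\[
\tQ U'Q=\hQ\hU\htQ,\qquad \|U-U'\|=O(\eta).
\]
\end{theorem}

\begin{proof}
We leave renormalization to the end. The plan is to show that
\[
K=\hU^*\hQ^*H\htQ^*
\]
nearly fixes $e_1$ and $e_3$.

\medskip\noindent\emph{The outputs.}
Let $\nu=\sqrt{c^2|z|^2+v^2}$, which is bounded. Set $(a,b)=(cz,v)/\nu$ if
$\nu>0$, and $(a,b)=(0,1)$ if $\nu=0$. In either case
\begin{equation}\label{eq:ab}
|a|^2+b^2=1,\qquad \nu a=cz,\qquad \nu b=v.
\end{equation}
The computed $n$ and $\nn$ equal $\nu$ and $\nu^2$ up to relative errors
$O(\mu)$, because only nonnegative numbers are added. So the \textbf{if} branch
is taken exactly when $\nu>0$. In that branch $z\ne0$, since $z=0$ would give
$v^2=r=0$ by Lemma~\ref{lem:z}, and hence $\nu=0$. Thus no division by zero
occurs. We claim that
\begin{equation}\label{eq:out}
\begin{gathered}
\hc\approx|a|,\qquad \hs\approx b,\qquad |\hsigma|\approx1,\qquad
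\hc\,\hsigma\approx-\rho\sigma a,\qquad \hgamma\approx-\bar\rho\gamma,\\
\hv\approx s\nu,\qquad \hu\approx\bar\rho(s^2u-\gamma\sigma^2c^2).
\end{gathered}
\end{equation}
For $\nu>0$ these relations restate the assignments: $\hu$ is a difference of
bounded terms, and the other outputs are products and quotients, computed with
relative error $O(\mu)$. For Algorithm~2 we then take square roots, noting that
\eqref{eq:implicit} gives $\hsigma^2=(\rho\sigma z/|z|)^2(1+O(\mu))$. For $\nu=0$
only the last relation is not immediate. Here $\hu\approx\bar\rho u$ and $cz=0$,
and by \eqref{eq:t} and $d\approx0$,
\[
u-(s^2u-\gamma\sigma^2c^2)\approx\gamma\sigma^2c^2(1+t)
\approx\gamma\sigma^2c^2z=0.
\]
This proves \eqref{eq:out}. In particular, $\hQ$ and $\htQ$ satisfy
\eqref{eq:su}.

\medskip\noindent\emph{The first column.}
Multiplying out, and using $\bar\gamma\bar\sigma u\approx\sigma t$, then
$1+t\approx z$, and then \eqref{eq:ab} and \eqref{eq:out}, we obtain
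\[
He_1=
\begin{bmatrix}
\bar\rho(s^2u-\gamma\sigma^2c^2)\\
-\rho sc(\sigma+\bar\gamma\bar\sigma u)\\
sv
\end{bmatrix}
\approx
\begin{bmatrix}
\bar\rho(s^2u-\gamma\sigma^2c^2)\\ -\rho\sigma scz\\ sv
\end{bmatrix}
\approx
\begin{bmatrix}
\hu\\ \hc\,\hsigma\,\hv\\ \hs\,\hv
\end{bmatrix}
=\hQ\hU e_1.
\]
Taking norms gives $|\hu|^2+\hv^2\approx1$. So all output defects are $O(\eta)$,
and $\hU$ and $K$ satisfy \eqref{eq:su}. Since $\htQ^*e_1=e_1$, it follows that
$Ke_1\approx e_1$.

\medskip\noindent\emph{The third column.}
By \eqref{eq:out},
\[
\htQ^*e_3\approx-\bar\rho\,[\,0,\ b,\ \gamma\sigma a\,]^T,
\qquad
\hQ e_3\approx[\,0,\ -b,\ -\bar\rho\bar\sigma\bar a\,]^T.
\]
Apply $UQ$ to the first vector and $\tQ^*$ to the second. With
$u\approx\gamma\sigma^2t$, this gives
\[
UQ\htQ^*e_3\approx-\bar\rho
\begin{bmatrix}
-sb\\ \gamma\sigma(tcb-va)\\ \bar\sigma(vcb+\bar ta)
\end{bmatrix},
\qquad
\tQ^*\hQ e_3\approx-\bar\rho
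\begin{bmatrix}
-sb\\ -\gamma\sigma cb\\ \bar\sigma\bar a
\end{bmatrix}.
\]
The first entries on the right agree. Up to bounded factors, the second and third
entries differ by
\begin{equation}\label{eq:gap}
(1+t)cb-va=cb\,d
\qquad\text{and}\qquad
vcb+\bar ta-\bar a=
\begin{cases}
cr/\nu,&\nu>0,\\
0,&\nu=0,
\end{cases}
\end{equation}
where we used $va=\nu ba=cbz$. Both quantities are $O(\eta)$ by
Lemma~\ref{lem:z}, because $c|z|\le\nu$. Multiplying by $\tQ$ gives
$H\htQ^*e_3\approx\hQ e_3$, and therefore $Ke_3\approx\hU^*e_3=e_3$.

\medskip\noindent\emph{Conclusion.}
Since $K^*K\approx I$, the second column of $K$ is nearly orthogonal to the other
two. Hence $K\approx\diag(1,K_{22},1)$, and $K_{22}\approx\det K\approx1$. Thus
$K\approx I$, which by \eqref{eq:su} means that $H\approx\hH$.

Because the output defects are $O(\eta)$, renormalization, with its rounding
errors, multiplies each stored output by $1+O(\eta)$. This changes the defects
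and the three output matrices by $O(\eta)$, so both conclusions persist. Finally,
$U'=\tQ^{-1}\hH Q^{-1}$ satisfies $\tQ U'Q=\hH$ and
$U'-U=\tQ^{-1}(\hH-H)Q^{-1}\approx0$.
\end{proof}

\subsection{Special cases}
Three choices of $\epsilon$ and $\mu$ in Theorem~\ref{thm:main} recover the
results of \cite{esquivel2026}.
\begin{itemize}
\item For $\epsilon=O(\mu)$ we obtain forward and backward errors $O(\mu)$ for
both algorithms. These are Lemma~5.1, Corollary~5.2 and Theorem~5.3 of that
paper.
\item For $\mu=0$, without renormalization, we obtain its Theorem~3.3:
nearly-unitary inputs give nearly-unitary outputs, and $\|H-\hH\|=O(\epsilon)$.
\item For $\epsilon=\mu=0$ every relation $\approx$ is an equality, so $H=\hH$.
This gives its Corollaries~3.2 and~4.1. Its Theorem~2.1 is the same identity,
written in terms of the complex numbers $c\sigma$, $\hc\,\hsigma$ and
$p=-\rho\sigma cz$.
\end{itemize}
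Like \cite[Theorem~5.3]{esquivel2026}, Theorem~\ref{thm:main} is a normwise
statement about one turnover, and $U'$ need not be a core transformation. See
\cite[Section~5.3]{esquivel2026} for the obstruction to a strictly structured
backward error.

\subsection{The role of Gragg's formula}
Apart from excluding division by zero, the bound on $r$ is used only once, for
the term $cr/\nu$ in \eqref{eq:gap}. If we always took $z=1+t$, then in exact
arithmetic $r$ would equal $|t|^2+v^2-1$. This is small, but not small relative
to $|z|$. The resulting instability is known \cite{stewart2006,esquivel2026}, and
in the following example the term $cr/\nu$ accounts for all of it.

\begin{example}[Error Without Gragg's Formula]
Work in exact arithmetic without renormalization. For small $\delta>0$, take
\[
\rho=-1,\qquad \gamma=\sigma=c=1,\qquad s=v=0,\qquad u=-1+\delta.
\]
The defects are at most $2\delta$ in modulus, and $H=\diag(1,u,u)$. The choice
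$z=1+t=\delta$ gives $\nu=\delta$, $r=\delta(\delta-2)$ and $\hH=I$, so that
\[
\|H-\hH\|=2-\delta=c|r|/\nu.
\]
Formula \eqref{eq:gragg} gives instead $z=r=0$ and $\hH=\diag(1-\delta,-1,u)$,
so that $\|H-\hH\|=\delta$.
\end{example}

\section{Conclusions}
\label{sec:conclusions}

We have shown directly that the symmetric and square-root-free turnovers of
\cite{esquivel2026} are normwise backward stable for nearly-unitary inputs in the
standard floating-point model. The first column of the test matrix $K$ is correct
because $z$ is close to $1+t$. The third is correct because Gragg's formula also
makes the residual $r$ small relative to $|z|$. Unitarity and the determinant
then settle the second. With the errors set to zero, the same calculation proves
the exact turnover identity.

\end{document}
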